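# Minimal time spiking at a prescribed depth in a column of ChR2-controlled neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider identical uncoupled neurons that express Channelrhodopsin (ChR2) and are lit by one exponentially attenuated beam. We ask whether the time course of the light can make a deep neuron spike while the brighter ones above it stay silent. Assume that steady light always leaves a stable subthreshold equilibrium and that a saturating flash triggers a spike. We prove, for the 3-states and 4-states models of ChR2, that spiking can then be confined to a layer of fixed thickness around any depth $L$, using intensities of order $e^L$. The minimal time is of order $L$. If moreover all subthreshold trajectories converge under steady light, spiking can be confined to the depth $L$ alone. For the 3-states model we find the exact maximal rate at which the light dose can grow under a bound on the open fraction lying above its steady range. This gives the leading constant of the minimal time in the limit of a fast passive membrane. We verify the first two assumptions for the Hodgkin-Huxley model with 3-states ChR2 and a spike level of 50 mV.

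## Introduction

Renault, Thieullen and Trélat [10] coupled conductance-based neurons to the ChR2 photocycles of [9] and studied the first spike in minimal time. They repeated their computations at several intensities, against the expectation that brighter light means an earlier spike. In a tissue all these intensities are present at once, because light fades with depth. Must the neurons closest to the source then spike whenever a deeper one does? If not, how long does it take to reach a given depth without exciting them?

Deep selectivity is usually sought by focusing light in space [11]. Selective spiking with a common input was studied by Ching and Ritt [1] and by Nandi, Schättler, Ritt and Ching [8], for finitely many integrate-and-fire neurons whose conductance is the control itself. In that model, cells that differ only by their gain remain ordered, so the brightest spikes first. Li, Dasanayake and Ruths [6] treat ensembles of phase oscillators.

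The idea of conditioning the nearest cells before stimulating is older. Grill and Mortimer [2] showed in simulations that an electrical prepulse can invert the current-distance relation. Hooks et al. [5] inactivated an opsin by prolonged light in order to separate two pathways. Excessive light is also known to silence ChR2 neurons by depolarization block [3]. We know of no earlier theorem on selection at arbitrary depth, or on the time it requires.

Our protocol is a ramp followed by a flash. The ramp sends a front of light adaptation through the column without causing a spike. The flash then has little effect behind the front, where few channels are left to open, or far ahead of it, where little light arrives. Theorem 1 makes this rigorous and shows that the minimal time is linear in the depth. Theorem 2 identifies the fastest front: for the 3-states model, under a bound on the open fraction, no waveform has a larger growth rate than the best exponential ramps.

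Section 1 gives the models and three lemmas. Section 2 states and proves the main results. Section 3 applies them to the passive membrane and to the Hodgkin-Huxley model.

## 1 Preliminaries

### 1.1 ChR2-controlled conductance based models

As in [10], a neuron has a state $x\in\mathbb R^n$, with membrane potential $x_1$, and
$$\dot x=f_0(x)+g\,s(t)\,(E-x_1)\,\mathbf e_1. \tag{1.1}$$
Here $f_0$ is smooth, $g>0$, $E$ is the equilibrium potential of ChR2, and $s\in[0,1]$ is its relative conductance. The resting state $x_{eq}$ lies in a compact set $\mathcal D$ that is positively invariant for all inputs $s$. The neuron *spikes* when $x_1$ reaches a level $V_s$ above rest. We assume throughout that $V_s\neq E$.

The probability vector $y$ of the ChR2 states solves $\dot y=(A+\lambda(t)B)y$, where $\lambda\ge0$ is the local light. We call $\int\lambda\,dt$ the *dose*.

- In the **3-states model**, the transitions $c\to o$, $o\to d$, $d\to c$ have rates $\lambda$, $K_d$, $K_r$, and $s=o$. We set $\kappa=K_d$.
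- In the **4-states model**, $c_i\to o_i$ has rate $\varepsilon_i\lambda$ and $o_i\to c_i$ has rate $K_{di}$, for $i=1,2$. The transitions $o_1\to o_2$, $o_2\to o_1$, $c_2\to c_1$ have rates $e_{12}$, $e_{21}$, $K_r$, and $s=o_1+\rho o_2$. We set $\kappa=K_{d1}+e_{12}$.

All constants are positive, and $\rho,\varepsilon_i\le1$. At rest all channels are in the dark-adapted state, $c$ or $c_1$. Thus $s$ never exceeds the dose received.

Constant light $\lambda$ has a unique stationary vector $\bar y(\lambda)$, which is rational in $\lambda$. Let $\bar s(\lambda)$ be its conductance and $s_{max}=\sup\bar s$. In the 3-states model,
$$s_{max}=o_\infty:=\frac{K_r}{K_d+K_r}.$$

We use the following assumptions on the neuron.

**(H1)** For constant $s\in[0,s_{max}]$, system (1.1) has an equilibrium $\bar x(s)$, continuous in $s$, with $\bar x(0)=x_{eq}$, $\bar x_1(s)<V_s$ and a Hurwitz linearization.

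**(H2)** There are $\tau>0$ and $V'>V_s$ such that, from $x_{eq}$, every input with $e^{-\kappa t}\le s(t)\le1$ brings $x_1$ to $V'$ within time $\tau$.

**(H3)** For constant $s\in[0,s_{max}]$, every solution in $\mathcal D$ with $x_1\le V_s$ for all $t\ge0$ converges to $\bar x(s)$.

### 1.2 Slow light and flashes

The first lemma is uniform in the intensity, however large. We use the $\ell^1$ norm for $y$.

**Lemma 1.** *For every $\varepsilon>0$ there is $S$ with the following property. Two probability solutions $y,\tilde y$, with lights $\lambda,\tilde\lambda$, satisfy $|y(t)-\tilde y(t)|\le\varepsilon$ if one of these conditions holds throughout $[t-S,t]$:*

1. $|\lambda-\tilde\lambda|\le(1+\lambda)/S$;
2. $\min(\lambda,\tilde\lambda)\ge S$.

*Proof.* Consider a time interval of length 2. If the dose on its first half is at most 1, every state leads to the dark-adapted state at the midpoint, with probability bounded below. Otherwise every state leads to $d$, respectively $o_1$, at the endpoint, with probability bounded below. By Doeblin's argument, the propagator contracts zero-sum vectors at an exponential rate independent of the light.

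In case 1, write
$$\frac{d}{dt}(y-\tilde y)=(A+\tilde\lambda B)(y-\tilde y)+(\lambda-\tilde\lambda)By .$$
Over a unit interval, the light-driven flux out of a closed state is at most 1 plus the spontaneous flux into it. So $\int(1+\lambda)|By|$ is uniformly bounded over unit intervals. Duhamel's formula gives $|y(t)-\tilde y(t)|=O(1/S)$.

In case 2, the light-sensitive states have mass $O(1/S)$ after one time unit. In the 3-states model, $\dot d=K_d(1-d)-K_rd+O(1/S)$. In the 4-states model, $w=o_1+c_1$ solves $\dot w=-e_{12}w+e_{21}(1-w)+O(1/S)$. Both solutions therefore end within $O(1/S)$ of the same vector. ∎

**Lemma 2.** *Assume (H1). There are $r,M,\nu>0$ such that the following holds for all $s_0\in[0,s_{max}]$.*

*(a) If $|x(0)-\bar x(s_0)|\le r$ and $|s-s_0|\le r$ on $[0,t]$, there is no spike on $[0,t]$, and*
$$|x(t)-\bar x(s_0)|\le Me^{-\nu t}|x(0)-\bar x(s_0)|+M\sup_{[0,t]}|s-s_0| .$$

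*(b) Under (H3) there are $S_0$ and $\delta_0\in(0,r]$, independent of $s_0$, such that every solution in $\mathcal D$ with $|s-s_0|\le\delta_0$ and $x_1\le V_s$ on $[0,S_0]$ passes within $r$ of $\bar x(s_0)$ during that interval.*

*Proof.* Part (a) is the usual estimate from quadratic Lyapunov functions of the linearizations. It is uniform because $[0,s_{max}]$ is compact.

If (b) failed, Ascoli's theorem would give a solution with constant input $s_0$ that stays forever in $\{x_1\le V_s\}$, at distance at least $r$ from $\bar x(s_0)$. This contradicts (H3). ∎

**Lemma 3.** *Assume (H2). There is $R>1$ such that a neuron whose state $(x,y)$ is within $1/R$ of rest, and which then receives a dose at least $R$ in a time at most $1/R$, spikes within time $\tau+1$, whatever light follows.*

*Proof.* As $R\to\infty$, at the end of the flash $x=x_{eq}+o(1)$ and the state $o$, respectively $o_1$, has mass $1-o(1)$. Measuring time from then on, $s(t)\ge(1-o(1))e^{-\kappa t}$. Hence $s$ is uniformly close to $\max(s,e^{-\kappa t})$, an input to which (H2) applies. Gronwall's lemma and $V'>V_s$ conclude the proof. ∎

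## 2 Control of a column of neurons via Optogenetics

### 2.1 The minimal time selective spiking problem

Place one neuron at each depth $z\ge0$, measured in attenuation lengths. All are at rest and in the dark for $t<0$. The neuron at depth $z$ receives
$$\lambda(t)=e^{-z}u(t),$$
where the control $u\ge0$ is measurable and locally bounded.

**Definition.** A control *selects depth $L$ with tolerance $W\ge0$* if the neuron at depth $L$ spikes, first at some time $t_f$, and no neuron with $|z-L|>W$ ever spikes. We write $T_W(L)$ for the infimum of $t_f$ over such controls.

**Theorem 1.** *Assume (H1) and (H2), with either model of ChR2. There are constants $W_1,M_1,c_0>0$ with the following properties.*

1. *For every $L\ge0$, some control $u\le M_1e^L$ selects depth $L$ with tolerance $W_1$, with $t_f\le M_1(L+1)$. The neuron at depth $L$ spikes strictly before any other.*
2. *If (H3) also holds, this control can be chosen so that no other neuron ever spikes.*
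3. *For all $L$ and $W$, $T_W(L)\ge c_0(L-W)-1$.*

The factor $e^L$ compensates for the attenuation. The lower bound holds without any bound on $u$.

### 2.2 Preparation and selection

It is convenient to label neurons by a gain $\theta\in(0,\Theta]$, so that neuron $\theta$ receives $\theta\ell(t)$. We say that a light $\ell$ on $[0,t_0]$ is *$\varepsilon$-preparing* if:

- it causes no spike on $[0,t_0]$;
- it equals 1 on $[t_0-1/\varepsilon,t_0]$;
- $|x(t_0)-\bar x(\bar s(\theta))|\le\varepsilon$ for all $\theta\le\Theta$.

**Proposition 1.** *Under (H1) and (H2) there are $\varepsilon,\tau_1,W_0,M_0>0$ with the following property. If $\Theta\ge e^{W_0}$, every $\varepsilon$-preparing light has a continuation, bounded by $M_0$, under which:*

- *exactly one neuron $\theta^*$ spikes by time $t_0+\tau_1$;*
- *no neuron with $|\log\theta|\ge W_0$ ever spikes;*
- *if (H3) holds, no neuron other than $\theta^*$ ever spikes.*

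*Proof.* Shift time so that $t_0=0$. The number $\varepsilon$ is chosen last.

*Step 1: a family of continuations.* Let $\chi\ge0$ be a bounded increasing function with a dense set of jumps. For $p\in H^1(0,\infty)$ set
$$\ell_p(t)=\exp\big(e^{-t}(\chi(t)+p(t))\big).$$
If $\sup\chi$ and $\varepsilon$ are small, Lemmas 1 and 2(a) show that $\ell_0$ causes no spike.

Fix $\theta_0\in(0,1)$ whose steady state is within $1/(2R)$ of rest. Fix $p_0$ such that $\ell_{p_0}$ gives this neuron a dose at least $R$ on $[0,1/R]$. For small $\varepsilon$, Lemmas 1 and 3 show that it spikes by time $\tau+1$.

Let $\mathcal B$ be the closed ball of radius $\|p_0\|$ about the origin of $H^1$. There is $M'$ such that $|\log\ell_p(t)|\le M'e^{-t}$ for all $p\in\mathcal B$. Put $M_0=e^{M'}$.

Apply Lemma 1, with case 1 for small $\theta$ and case 2 for large $\theta$. It gives $W_0$ such that $|s-\bar s(\theta)|\le r$ for all $t\ge0$ whenever $|\log\theta|\ge W_0$ and $p\in\mathcal B$. These neurons never spike, by Lemma 2(a).

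Take $\tau_1\ge\tau+1$. Under (H3) we enlarge $\tau_1$ as follows. By Lemma 1, $|s-\bar s(\theta)|\le\delta_0$ after a time independent of $\theta$ and of $p\in\mathcal B$. Take $\tau_1$ at least $S_0$ beyond that time. By Lemma 2, a neuron that has not spiked by $\tau_1$ never will.

*Step 2: the smallest effective perturbation.* Let $\mathcal F$ be the set of $p\in\mathcal B$ for which some neuron spikes by time $\tau_1$. It contains $p_0$ and does not contain 0. It is weakly closed, because weak convergence in $H^1$ implies uniform convergence on $[0,\tau_1]$ and the relevant gains lie in $[e^{-W_0},e^{W_0}]$. Let $p^*\neq0$ have minimal norm in $\mathcal F$, and put $\ell=\ell_{p^*}$. It remains to show that only one neuron spikes by $\tau_1$.

Suppose that neurons $\theta_1,\theta_2$ spike at times $t_1,t_2\le\tau_1$. Let $\Phi_i(p)$ be the potential of neuron $\theta_i$ at time $t_i$. Then $\Phi_i(p^*)=V_s$, while $\Phi_i(p)<V_s$ for $\|p\|<\|p^*\|$. So $\nabla\Phi_i(p^*)$ is a nonnegative multiple of $p^*$.

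Write the system for $(x,y)$ as $F_0+\lambda F_1$. Let $\pi_i$ be the adjoint vector of neuron $\theta_i$ with $\pi_i(t_i)=\mathbf e_1$. Then
$$d\Phi_i(p^*)w=\int_0^{t_i}\psi_i\,\ell\,e^{-t}w\,dt,\qquad \psi_i=\theta_i\langle\pi_i,F_1\rangle .$$
For $k\ge1$ put $h_{i,k}=\theta_i^k\langle\pi_i,\mathrm{ad}^k_{F_1}F_0\rangle$. Differentiation gives
$$\dot\psi_i=-h_{i,1},\qquad \dot h_{i,k}=\theta_i^k\langle\pi_i,[F_0,\mathrm{ad}^k_{F_1}F_0]\rangle+\ell\,h_{i,k+1}. \tag{2.1}$$
The first component of $\mathrm{ad}^k_{F_1}F_0$ is $g(E-x_1)$ times the $k$-th derivative of $s$ along $F_1$. Hence
$$|h_{i,k}(t_i)|=g|E-V_s|\,\theta_i^k\times\begin{cases}c&\text{(3 states)},\\ \varepsilon_1^kc_1+\rho\,\varepsilon_2^kc_2&\text{(4 states)},\end{cases}\tag{2.2}$$
where the closed fractions are those of neuron $\theta_i$ at $t_i$. They are positive.

In particular $\dot\psi_i(t_i)\ne0$. The two gradients are therefore nonzero and proportional. This forces $t_1=t_2$ and $\psi_1=K\psi_2$ for some $K>0$, so that $h_{1,1}=Kh_{2,1}$.

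Suppose that $h_{1,k}=Kh_{2,k}$ on $[0,t_1]$. By (2.1), the product of $\ell$ with the continuous function $h_{1,k+1}-Kh_{2,k+1}$ agrees almost everywhere with a continuous function. The second factor must vanish at every jump of $\ell$, hence everywhere.

By induction, $h_{1,k}(t_1)=Kh_{2,k}(t_1)$ for all $k$. Taking $k$-th roots in (2.2) and letting $k\to\infty$ gives $\theta_1=\theta_2$. ∎

Separating gains by their powers in iterated brackets is the device of ensemble control [7]. The dense jumps play the role of a universal nonsingular control [12].

*Proof of Theorem 1.* Let $\Theta=e^{L+W_0}$ and $\ell(t)=\min(1,\delta e^{\delta t}/\Theta)$ for $t\ge0$. Choose $S_1$ with $Me^{-\nu S_1}\le1/2$.

Every neuron starts with light at most $\delta$, and $0\le\dot\lambda/\lambda\le\delta$. By Lemma 1, as $\delta\to0$, both $s(t')$ and $\bar s(\lambda(t'))$ equal $\bar s(\lambda(t))+o(1)$ for $t'\in[t,t+S_1]$, uniformly in $t$, $\theta$ and $L$. By Lemma 2(a), the errors
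$$\Delta_k=|x(kS_1)-\bar x(\bar s(\lambda(kS_1)))|$$
satisfy $\Delta_0=o(1)$ and $\Delta_{k+1}\le \Delta_k/2+o(1)$, and no spike occurs. So for a small $\delta$ independent of $L$, the light $\ell$ is $\varepsilon$-preparing at a time $t_0=L/\delta+O(1)$.

Continue $\ell$ by Proposition 1 and set $u=\theta^*e^L\ell$. Depth $z$ has gain $\theta^*e^{L-z}\le\Theta$, and depth $L$ has gain $\theta^*$. This proves parts 1 and 2, with $W_1=2W_0$.

For part 3, use Lemma 2(a) to choose $R_1\ge R+1$ such that a neuron whose total dose is at most $1/R_1$ has not spiked and is within $1/R$ of rest. Consider a selecting control. Let $t_k$ be the first time at which $\int_0^tu=R_1^{2k-1}$, and let $z_k=2k\log R_1$.

If $z_{k+1}\le L-W$, then $t_{k+1}\le t_f$, since depth $L$ needs a dose above $1/R_1$. Moreover, the neuron at depth $z_k$ never spikes. Its dose is $1/R_1$ at $t_k$ and $R_1$ at $t_{k+1}$, so Lemma 3 gives $t_{k+1}-t_k>1/R$. Therefore
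$$t_f\ge\frac1R\left\lfloor\frac{L-W}{2\log R_1}\right\rfloor.\qquad∎$$

### 2.3 The exact speed limit for the ChR2 3-states model

For $\gamma>0$ put $a=K_d/\gamma$ and $b=K_r/\gamma$. With $(\cdot)_k$ the rising factorial, define
$$O_\gamma(\xi)=-o_\infty\sum_{k\ge1}\frac{(a+b)_k}{(1+a)_k\,(b)_k}(-\xi)^k,\qquad Q(\gamma)=\sup_{\xi>0}O_\gamma(\xi). \tag{2.3}$$

**Theorem 2.** *Consider the 3-states model, with any $K_d,K_r>0$.*

1. *The function $Q$ equals $o_\infty$ on $(0,K_r]$ and is an increasing homeomorphism from $(K_r,\infty)$ onto $(o_\infty,1)$. Let $\Gamma$ be its inverse.*
2. *Let $\mu\in(o_\infty,1)$, and let $\xi^*$ be a point where $O_{\Gamma(\mu)}=\mu$. Every control that keeps $o\le\mu$ at all depths and times satisfies*
$$\int_0^tu\le\xi^*e^{\Gamma(\mu)t}\qquad\text{for all }t\ge0 .$$
3. *The exponent is optimal: if $0<\gamma<\Gamma(\mu)$, the control $\delta e^{\gamma t}$ keeps $o\le\mu$ for small $\delta>0$.*

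As an illustration, take the constants of [10], $K_d=0.2$ and $K_r=0.021\ \mathrm{ms}^{-1}$. Summing the series gives $Q(0.042)\approx0.12$. A front that never opens more than 12% of the channels thus needs about 24 ms per attenuation length.

We first explain (2.3). Under a light $\Lambda(t)$ proportional to $e^{\gamma t}$ on all of $\mathbb R$, the dose is $\xi=\Lambda/\gamma$. In this variable the open and desensitized fractions solve
$$\xi O'+aO=\xi(1-O-D),\qquad \xi D'+bD=aO,\qquad O(0)=D(0)=0. \tag{2.4}$$
Comparing coefficients gives $O=O_\gamma$ and, with $d_\infty=1-o_\infty$,
$$D(\xi)=-d_\infty\sum_{k\ge1}\frac{(a+b)_k}{(1+a)_k(1+b)_k}(-\xi)^k. \tag{2.5}$$
In the column, $\xi$ is proportional to $e^{\gamma t-z}$. So $(O,D)$ is a travelling wave of speed $\gamma$, and $Q(\gamma)$ is the height of its crest.

**Lemma 4.** *If $\gamma\le K_r$, then $Q(\gamma)=o_\infty$. If $\gamma>K_r$, then $Q(\gamma)\in(o_\infty,1)$ is attained, and for any maximum point $\xi^*$,*
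$$\Big(1+\frac b\xi\Big)D(\xi)<1-Q(\gamma)\qquad\text{for }0<\xi\le\xi^*. \tag{2.6}$$

*Proof.* By Lemma 1, $O\to o_\infty$ as $\xi\to\infty$. Also $D<d_\infty$, since $\dot D\le K_d(1-D)-K_rD$. The function $Z=\Lambda(d_\infty-D)-K_dO$ vanishes at $t=-\infty$ and satisfies
$$\dot Z=-K_dZ+(\gamma-K_r)\Lambda(d_\infty-D),\qquad \frac d{dt}\big(e^\xi(O-o_\infty)\big)=e^\xi Z .$$
If $\gamma\le K_r$, then $Z\le0$ and $O<o_\infty$. If $\gamma>K_r$, then $e^{K_dt}Z$ is positive and increasing. Hence $\int e^\xi Z\,dt$ diverges, and eventually $O>o_\infty$. The supremum is therefore attained.

Now let $b<1$. Take random variables $X\sim\mathrm{Beta}(1,b)$ and $Y\sim\mathrm{Beta}(a+b,1-b)$. Their moments are $k!/(1+b)_k$ and $(a+b)_k/(1+a)_k$. The function $f(w)=\mathbb E[1-e^{-wX}]$ is increasing and concave. Comparing power series gives
$$\Big(1+\frac bw\Big)f(w)=1-f'(w),\qquad D(\xi)=d_\infty\,\mathbb E f(\xi Y).$$
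It follows that $D'>0$, and that
$$\Big(1+\frac b\xi\Big)D(\xi)=d_\infty\,\mathbb E\big[(1-Y)f(\xi Y)+Y\big(1-f'(\xi Y)\big)\big]$$
is increasing in $\xi$. So it suffices to check (2.6) at $\xi^*$. There $O'=0$, and (2.4) gives $1-O-(1+b/\xi^*)D=D'>0$. ∎

The main step compares an arbitrary control with the wave. The two dynamics become cooperative in suitable variables exactly when $\gamma\ge K_r$.

**Proposition 2.** *Let $\gamma>K_r$, $\mu=Q(\gamma)=O_\gamma(\xi^*)$ and $u_\gamma(t)=\gamma\xi^*e^{\gamma t}$. Let $u\ge0$ be locally bounded on $\mathbb R$, with $u<u_\gamma$ for $t<0$, the channels being dark-adapted at $t=-\infty$. Let $T\ge0$. If $o(t,z)\le\mu$ for all $t\le T$ and $0\le z\le\gamma T$, then*
$$\int_{-\infty}^Tu\le\xi^*e^{\gamma T}.$$

*Proof.* Define
$$q(t,\theta)=\int_{-\infty}^tK_de^{-K_d(t-t')}\exp\Big(\theta\int_{t'}^t(u-u_\gamma)\Big)\,dt' .$$
This function is convex in $\theta$, equals 1 at $\theta=0$, and is less than 1 for $t\le0$ and $\theta>0$. We claim that
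$$q(t,e^{-\gamma t})<1\qquad\text{for all }t\le T. \tag{2.7}$$

The claim implies the result. Indeed, by Jensen's inequality it gives
$$j(t):=\int_{-\infty}^te^{-K_d(t-t')}(u-u_\gamma)(t')\,dt'<0\qquad(t\le T),$$
and $\int_{-\infty}^T(u-u_\gamma)=j(T)+K_d\int_{-\infty}^Tj$.

Suppose that (2.7) first fails at $t_*\in(0,T]$. Consider the neuron at depth $\gamma t_*$, whose gain is $\theta=e^{-\gamma t_*}$, and write $q(t)=q(t,\theta)$. For $t\le t_*$ we have $\theta\le e^{-\gamma t}$, so convexity gives $q(t)\le1$. Also $q(t_*)=1$.

Put $\lambda=\theta u$ and $\Lambda=\theta u_\gamma$. Then $\dot q=(\lambda-\Lambda)q+K_d(1-q)$. Let $(O,D)$ be the wave driven by $\Lambda$. It reaches its crest at $t_*$. Set
$$\omega=o+c(1-q)-O,\qquad \eta=D-d,\qquad \zeta=\Lambda\eta-K_d\omega .$$
From $\dot c=-\lambda c+K_rd$ we get $\frac d{dt}(cq)=-\Lambda cq+K_rdq+K_dc(1-q)$, in which the control no longer appears. Since $o+c(1-q)=1-d-cq$, it follows that
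$$\dot\omega=\Lambda(\eta-\omega)-K_d\omega+K_rd(1-q),\qquad \dot\eta=-K_d\omega-K_r\eta+K_dc(1-q).$$
Using $\dot\Lambda=\gamma\Lambda$, this becomes
$$\begin{aligned}\dot\omega&=-\Lambda\omega+\zeta+K_rd\,(1-q),\\ \dot\zeta&=(\gamma-K_r)K_d\,\omega+(\gamma-K_r-K_d)\,\zeta+K_d(\Lambda c-K_rd)(1-q).\end{aligned}\tag{2.8}$$

The off-diagonal coefficients of (2.8) are positive, so its propagator has positive entries. Without the term $-\Lambda\omega$, the eigenvalues are $\gamma-K_r$ and $-K_d$. The propagator is therefore $O(e^{(\gamma-K_r)(t-t')})$.

For $t\le0$ we have $o\le\Lambda/K_d$, $d\le\Lambda/\gamma$ and $1-q\le\Lambda/\gamma$. Hence $\omega$ and $\zeta$ are $O(e^{\gamma t})$ as $t\to-\infty$, and Duhamel's formula holds from $-\infty$ with no boundary term. The same bounds and $\gamma>K_r$ show that $\Lambda c>K_rd$ near $-\infty$.

As long as $\Lambda c\ge K_rd$ and $t\le t_*$, both source terms in (2.8) are nonnegative, and the second is positive near $-\infty$. Thus $\omega,\zeta>0$, and so $d<D$. The constraint $o\le\mu$ and (2.6) then give
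$$\Lambda c-K_rd\ \ge\ \Lambda(1-\mu-d)-K_rd\ \ge\ \Lambda\Big(1-\mu-\Big(1+\frac b\xi\Big)D\Big)>0 .$$
So $\Lambda c-K_rd$ has no first zero in $(-\infty,t_*]$, and $\omega(t_*)>0$. Since $q(t_*)=1$, this reads $o(t_*)>O(\xi^*)=\mu$, a contradiction. ∎

*Proof of Theorem 2.* Lemma 1 shows that $Q$ is continuous. As $\gamma\to\infty$, $O_\gamma(\xi)\to1-e^{-\xi}$, so $Q\to1$.

Suppose that $K_r<\gamma<\gamma'$ and $Q(\gamma')\le Q(\gamma)$. Proposition 2 then applies, for every $T$, to a small multiple of $e^{\gamma't}$ on $\mathbb R$. Its conclusion is false for large $T$. With Lemma 4, this proves part 1.

Part 2 is Proposition 2 with $u=0$ for $t<0$.

For part 3, compare the control $\delta e^{\gamma t}\mathbf 1_{t\ge0}$ with the same exponential on $\mathbb R$. At every depth the two lights differ by at most $\delta$. Lemma 1 gives $\sup o\le Q(\gamma)+o(1)$ as $\delta\to0$. ∎

We can now bound the slope of the minimal time.

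**Theorem 3.** *Consider the 3-states model under (H1), and let $\mu_\pm\in(o_\infty,1)$.*

1. *If every neuron whose open fraction exceeds $\mu_+$ spikes at some time, then $T_W(L)\ge L/\Gamma(\mu_+)-O(1)$ for each fixed $W$.*
2. *If (H2) and (H3) hold, and no input with $\sup s<\mu_-$ causes a spike from rest, then $\limsup_{L\to\infty}T_0(L)/L\le1/\Gamma(\mu_-)$.*

*Proof.* For part 1, let $\gamma=\Gamma(\mu_+)$. Either $\gamma t_f\ge L-W$, or Proposition 2 applies with $T=t_f$. In the second case the dose at depth $L$ is at most $\xi^*e^{\gamma t_f-L}$. By Lemma 2(a) it must exceed $r$. Hence $\gamma t_f\ge L-\max(W,\log(\xi^*/r))$.

For part 2, fix $\gamma\in(K_r,\Gamma(\mu_-))$ and let $\Theta=e^{L+W_0}$, with $L$ large. Start from $\ell(0)=\delta/\Theta$ with $\dot\ell/\ell=\gamma$. Then decrease $\dot\ell/\ell$ linearly to 0 over a time $1/\delta$, timed so as to end at $\ell=1$. Keep $\ell=1$ afterwards.

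On a window $[t-S,t]$, compare this light with the exponential that has the same value and the same rate at $t$. If the window lies in $[0,\infty)$, their logarithms differ by at most $\gamma\delta S^2$. Otherwise both local lights are at most $\delta e^{\gamma S}$. Lemma 1 and the monotonicity of $Q$ give $\sup s<\mu_-$ for a small $\delta$ independent of $L$. So no neuron spikes.

By Lemmas 1 and 2, the light becomes $\varepsilon$-preparing after a plateau whose length is independent of $L$. Proposition 1, rescaled as in Theorem 1, gives $T_0(L)\le L/\gamma+O(1)$. Finally let $\gamma\uparrow\Gamma(\mu_-)$. ∎

## 3 Application to some neuron models

In this section ChR2 has three states. Consider first any conductance-based model with a linearly stable resting state and $V_s<E$. If $V_s<V'<E$, then for $t\le1$ and $x_1\le V'$, the inputs in (H2) give
$$\dot x_1\ge ge^{-\kappa}(E-V')-\max_{\mathcal D}|f_0|.$$
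The usual invariant box $\mathcal D$ does not depend on $g$, so (H2) holds for large $g$. For such a $g$, the implicit function theorem gives (H1) when $K_r$ is small. Theorem 1 thus covers all these models, given strong expression and slow recovery. We now treat two cases with explicit constants.

### 3.1 The passive membrane

Consider the leaky integrate-and-fire neuron up to its first spike,
$$\tau_m\dot v=-v+G\,s\,(E-v),\qquad 0<V_s<E.$$
Assume $k_m:=K_d\tau_m<1$, and set
$$\mu_0=\frac{V_s}{G(E-V_s)},\qquad \mu_1=\mu_0\,k_m^{-k_m/(1-k_m)} .$$

**Proposition 3.** *If $o_\infty<\mu_0$ and $\mu_1<1$, every depth can be selected with tolerance 0, and for every $W\ge0$,*
$$\frac1{\Gamma(\mu_1)}\le\liminf_{L\to\infty}\frac{T_W(L)}L\le\limsup_{L\to\infty}\frac{T_W(L)}L\le\frac1{\Gamma(\mu_0)} .$$
*If $\mu_1<o_\infty$, then for each $W$, $T_W(L)=\infty$ for large $L$.*

As $\tau_m\to0$ we have $\mu_1\to\mu_0$. In this limit the two bounds on the slope meet, and $\mu_0=o_\infty$ is the exact borderline for selection at arbitrary depth.

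*Proof.* The equilibrium $GsE/(1+Gs)$ is globally attracting, and it lies below $V_s$ exactly when $s<\mu_0$. This gives (H1) and (H3) if $o_\infty<\mu_0$, and we may take $\mu_-=\mu_0$.

Before a spike, $v\ge0$ and $\tau_m\dot v\ge-v+V_ss/\mu_0$. Since $s(t_0+t)\ge s(t_0)e^{-K_dt}$,
$$v(t_0+t)\ge\frac{V_s\,s(t_0)}{\mu_0}\cdot\frac{e^{-K_dt}-e^{-t/\tau_m}}{1-k_m}.$$
The maximum of the right side is $V_s\,s(t_0)/\mu_1$. So an open fraction above $\mu_1$ forces a spike. When $\mu_1<1$, the same computation with a slightly larger level gives (H2). Theorems 1 and 3 prove the first assertion.

Now let $\mu_1<o_\infty$. A silent neuron at $z=0$ has $o\le\mu_1$, hence $d\le K_d\mu_1/K_r$ and $c\ge1-\mu_1/o_\infty>0$. Therefore
$$o(t,z)\le e^{-z}\int_0^te^{-K_d(t-t')}u(t')\,dt'\le\frac{e^{-z}\mu_1}{1-\mu_1/o_\infty},$$
which is less than $\mu_0$ for large $z$. ∎

### 3.2 The complete Hodgkin-Huxley model

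We take the model of [4] with the capacitance and ChR2 constants of [10]:
$$0.9\,\dot V=36n^4(-12-V)+120m^3h(115-V)+0.3(E_L-V)+0.65\,s\,(60-V),$$
with $K_d=0.2$ and $K_r=0.021$. The units are mV, ms and mS/cm². The gate kinetics are recalled in the Appendix. The value $E_L\in(10.5,10.6)$ is fixed so that $V=0$ at rest.

**Proposition 4.** *With $V_s=50$ mV, this model satisfies (H1) and (H2). Hence parts 1 and 3 of Theorem 1 apply.*

*Proof.* Assumption (H2) is verified in the Appendix. For (H1), let $0\le V\le2.5$, put the gates at their steady values, and write $G_K=36n^4$ and $G_{Na}=120m^3h$.

The logarithmic derivatives of $m_\infty$ and $n_\infty$ decrease with $V$, and $h_\infty>1/2$ on this interval. Evaluating at the endpoints gives
$$0.114\le \frac{m_\infty'}{m_\infty}\le0.118,\qquad 0<\frac{n_\infty'}{n_\infty}\le0.05,\qquad -0.075\le \frac{h_\infty'}{h_\infty}<0 .$$
So $G_{Na}(115-V)$ has logarithmic derivative at least $0.25$, while that of $0.3+G_K$ is at most $0.2$. Their ratio is largest at $V=2.5$, where $G_{Na}=0.02155\ldots$ and $G_K=0.5820\ldots$ Consequently, on the whole interval,
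$$A_m:=3G_{Na}(115-V)\frac{m_\infty'}{m_\infty}\le0.98\,(0.3+G_K).$$

Consider an equilibrium with $V\in[0,2.5]$. An eigenvalue $w$ with $\operatorname{Re}w\ge0$ would solve
$$0.9w+0.3+G_K+G_{Na}+0.65s-\frac{A_m}{1+w\tau^{(m)}}+\frac{A_n}{1+w\tau^{(n)}}+\frac{A_h}{1+w\tau^{(h)}}=0 .$$
Here the $\tau^{(\cdot)}>0$ are the gate time constants, and
$$A_n=4G_K(V+12)\frac{n_\infty'}{n_\infty}>0,\qquad A_h=G_{Na}(V-115)\frac{h_\infty'}{h_\infty}>0.$$
The left side has positive real part, so there is no such eigenvalue.

Taking $w=0$ shows that the total steady outward current increases strictly on $[0,2.5]$. It is nonpositive at $V=0$. At $V=2.5$ it exceeds $3.57-0.65\cdot57.5\,o_\infty>0$. Thus each $s\in[0,o_\infty]$ has exactly one equilibrium in this interval, and it depends continuously on $s$. ∎

### 3.3 Conclusions

Under (H1) and (H2), the photocycle converts the time course of a single beam into spatial selectivity, at a cost in time that is linear in the depth. For the 3-states model, pulsed light cannot advance the adaptation front asymptotically faster than exponential ramps do under the same bound $\mu\in(o_\infty,1)$ on the open fraction.

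The results concern identical, uncoupled neurons and a fixed attenuation. Selection of a single depth is a borderline event, so only selection of a layer can be expected to tolerate variability between cells. For the Hodgkin-Huxley model we have not verified (H3), and our spike level is 50 mV, where [10] uses 90 mV. The leading constant of the minimal time is determined only in the limit of a fast passive membrane. Otherwise we have two-sided bounds.

## Appendix. Verification of (H2) for the Hodgkin-Huxley model

Each gate solves $\dot m=\alpha_m(1-m)-\beta_mm$, and likewise for $n$ and $h$, with
$$\alpha_m=\frac{2.5-0.1V}{e^{2.5-0.1V}-1},\qquad\alpha_n=\frac{0.1-0.01V}{e^{1-0.1V}-1},\qquad\alpha_h=0.07e^{-V/20},$$
$$\beta_m=4e^{-V/18},\qquad\beta_n=0.125e^{-V/80},\qquad\beta_h=\frac1{e^{3-0.1V}+1}.$$
At rest, $m=0.0529\ldots$, $n=0.3176\ldots$ and $h=0.5961\ldots$

On $[0,51]$ we have
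$$\beta_h\le\alpha_m/2,\qquad \alpha_n\le0.16\,\alpha_m+0.46\,\beta_n .$$
The first inequality follows from $w\coth(w/2)\ge2$, with $w=(V-25)/10$. In the second, both sides are convex. It suffices to compare $\alpha_n$ with the tangents to the right side at $V=15,25,35$, at the endpoints of $[0,20]$, $[20,30]$, $[30,51]$ respectively.

Use the clock $\sigma=\int_0^t\alpha_m(V)\,dt$. While $0\le V\le51$ we have $n/(1-n)\ge0.46$. The two inequalities then give
$$h\ge0.596\,e^{-\sigma/2},\qquad n\le\bar n(\sigma):=1-0.682\,e^{-0.16\sigma}.$$
Also $dm/d\sigma=1-m/m_\infty(V)$, which increases with $V$.

Let $s(t)\ge e^{-0.2t}$. We show by induction that, unless $V$ has already reached 51, at $\sigma=\sigma_k$ we have $t\le t_k$, $V\ge V_k$ and $m\ge m_k$, with the values in the table. Set
$$J_k(V)=0.65e^{-0.2t_k}(60-V)+71.5\,e^{-\sigma_k/2}m_{k-1}^3(115-V)-36\,\bar n(\sigma_k)^4(V+12)-0.3(V-10.5),$$
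$$I_k=0.45\,(V_k-V_{k-1})\left(\frac{\alpha_m(V_{k-1})}{J_k(V_{k-1})}+\frac{\alpha_m(V_k)}{J_k(V_k)}\right).$$

| $k$ | $\sigma_k$ | $t_k$ | $V_k$ | $m_k$ | $J_k(V_{k-1})\ge$ | $J_k(V_k)\ge$ | $I_k\le$ |
|---|---|---|---|---|---|---|---|
| 0 | 0 | 0 | 0 | 0.052 | | | |
| 1 | 0.13 | 0.59 | 10 | 0.052 | 33.6 | 20.3 | 0.126 |
| 2 | 0.28 | 0.94 | 14 | 0.116 | 16.3 | 10.8 | 0.140 |
| 3 | 0.41 | 1.18 | 17 | 0.165 | 15.7 | 11.2 | 0.126 |
| 4 | 0.57 | 1.43 | 21 | 0.219 | 21.5 | 14.4 | 0.157 |
| 5 | 0.73 | 1.63 | 26 | 0.277 | 35.7 | 24.9 | 0.147 |
| 6 | 0.93 | 1.83 | 33 | 0.355 | 56.0 | 36.8 | 0.184 |
| 7 | 1.18 | 2.01 | 42 | 0.457 | 92.1 | 57.9 | 0.210 |
| 8 | 1.40 | 2.12 | 51 | 0.457 | 162 | 111 | 0.155 |

Write $\Delta=\sigma_k-\sigma_{k-1}$ and $\bar m=m_\infty(V_{k-1})$. Each row satisfies $\bar m>m_{k-1}$ and
$$t_k\ge t_{k-1}+\frac{\Delta}{\alpha_m(V_{k-1})},\qquad m_k\le\bar m-(\bar m-m_{k-1})e^{-\Delta/\bar m},\qquad I_k<\Delta .$$

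On $[\sigma_{k-1},\sigma_k]$, as long as $V\ge V_{k-1}$, we have $t\le t_k$ and $m\ge m_{k-1}$. Therefore
$$0.9\,\frac{dV}{d\sigma}\ge\frac{J_k(V)}{\alpha_m(V)} .$$
The affine function $J_k$ is positive on $[V_{k-1},V_k]$. So $V$ cannot fall below $V_{k-1}$, nor below $V_k$ once it has reached it. In particular $m\ge m_k$ at $\sigma_k$.

The function $\alpha_m/J_k$ is convex on $[V_{k-1},V_k]$, being a product of positive, increasing, convex functions. The trapezoidal rule gives
$$0.9\int_{V_{k-1}}^{V_k}\frac{\alpha_m}{J_k}\,dV\le I_k<\Delta,$$
so $V\ge V_k$ at $\sigma_k$. This proves (H2) with $V'=51$ mV and $\tau=2.12$ ms.
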